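\documentclass{llncs}
\usepackage{amsmath,amssymb,booktabs}

\title{Nash stability in marriage games:\\ a short proof of NP-completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A matching is Nash stable if no player gains by changing coalition on his or her
own. Aziz (2012) showed that deciding whether a marriage game has such a matching
is NP-complete, where preference lists may be tied and incomplete, and
acceptability need not be mutual. The proofs known to us start from special cases
of minimum maximal matching or of 3-SAT. We give a direct reduction from
\textsc{Clique} in which each list is a single tie and each direction takes a few
lines. Aziz's consequences for other hedonic games follow as before. A second,
independent reduction shows that the problem stays NP-complete for strict lists
with at most two entries. With at most one entry it is solvable in polynomial
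time.
\end{abstract}

\section{Introduction}

Two-sided matching is usually studied under deviations by pairs, and in that
setting a stable matching always exists and is easy to find~\cite{GS}. The theory
of hedonic games~\cite{BJ} also considers deviations by one player. The most
demanding of the standard concepts of this kind is \emph{Nash stability (NS)},
under which a player needs nobody's consent to move. In a \emph{marriage game},
this means that anyone may join an unmarried player, welcome or not.

The central result of Aziz~\cite{Aziz} is that the existence of a NS matching in a
marriage game is NP-complete. Marriage games embed into several classes of hedonic
games, so this one theorem gives hardness for all of them. It is therefore useful
to have a proof that can be checked at a glance.

In this paper, we give such a proof (Theorem~\ref{th:main}). The vertices and the
edges of a graph become players. Partners are rationed so that at most $k$
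vertices can marry and at least $\binom k2$ edges must stay single. A single edge
would join either of its endpoints if that endpoint were single. Hence the married
vertices form a $k$-clique. The only outside fact we use is that \textsc{Clique}
is NP-complete.

That proof uses ties. For readers who need strict preferences, we add a separate
reduction from \textsc{Sat} with at most two entries per list
(Theorem~\ref{th:strict}). Theorem~\ref{th:main} does not depend on it.

\section{Related literature}

Aziz~\cite{Aziz} reduces from minimum maximal matching on subdivision graphs,
whose hardness is a theorem of Horton and Kilakos~\cite{HK}. He pads the graph to
balance its two sides, adds dummy players to absorb unmatched vertices, and adds a
further player who forces the dummies to marry. The analysis then treats maximal
and non-maximal matchings separately. Our proof needs neither the Horton--Kilakos
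theorem, nor padding, nor a forcing player, nor a case distinction. Bullinger et
al.~\cite{BDEG} also start from minimum maximal matching in their recent work on
additively separable games with bounded coalition sizes.

Aziz asked whether ties are needed for hardness. Peters and Elkind~\cite[Theorem~2
and the remark after it]{PE} showed that they are not, even with at most three
entries per list. They use a gadget reduction from $(3,B2)$-SAT, the case of 3-SAT
in which every literal occurs exactly twice. We have not seen the bound of two
entries in the literature. Peters~\cite{Peters} studies hedonic games with
dichotomous preferences, including the roommate case, and we claim no priority for
hardness under fully tied lists. Table~\ref{tab} compares the reductions for
marriage games.

\begin{table}[t]
\centering
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\toprule
Proof & Reduction from & Preference lists\\
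\midrule
Aziz~\cite{Aziz} & minimum maximal matching & up to two tied groups\\
 & on subdivision graphs & \\
Peters and Elkind~\cite{PE} & $(3,B2)$-SAT & strict, length $\le 3$\\
\midrule
Theorem~\ref{th:main} & \textsc{Clique} & one tied group\\
Theorem~\ref{th:strict} & \textsc{Sat} & strict, length $\le 2$\\
\bottomrule
\end{tabular}
\medskip
\caption{NP-hardness proofs for the existence of a NS matching in a marriage
game.}
\label{tab}
\end{table}

The ingredients of our proofs have precedents. Dummy partners and unreturned
liking both appear in Aziz's reduction. Expressing a clique as $k$ vertices that
cover the ends of $\binom k2$ edges is a classical device. It is used for
sequencing problems~\cite{GJ}, for balanced bicliques~\cite{Johnson}, and for
bipartite vertex cover with a budget on each side~\cite{KF}. Our contribution is
the observation that Nash stability expresses this condition directly. In
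Theorem~\ref{th:strict}, choosing one literal per clause and forbidding
contradictory choices follows Karp's reduction from \textsc{Sat} to
\textsc{Clique}~\cite{Karp}.

\section{Preliminaries}

\paragraph{Hedonic games.}
A \emph{hedonic game} consists of a finite set $N$ of players, each with a weak
order on the coalitions that contain him or her. An outcome is a partition of $N$.
A coalition is \emph{unacceptable} to a member who strictly prefers being alone. A
partition is \emph{individually rational (IR)} if nobody is in a coalition that he
or she finds unacceptable.

\paragraph{Roommate \& marriage games.}
In a \emph{roommate game}, coalitions with more than two members are unacceptable
to all their members. Each player is described by a \emph{preference list}, which
ranks the acceptable partners and may contain ties. A player $i$ may list $j$
without being listed by $j$. In a \emph{marriage game}, the players are men and
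women, and nobody lists a player of the same sex. A \emph{matching} is a partition
into \emph{married} pairs and \emph{single} players. In the games we construct,
every listed partner is strictly better than being single.

\paragraph{Stability concept.}
A partition is \emph{Nash stable (NS)} if no player strictly gains by joining
another of its coalitions or by leaving to be alone. In a marriage game, joining a
pair is unacceptable, so the NS partitions are exactly the matchings with the
following two properties.
\begin{itemize}
\item[(N1)] The two members of each married pair list each other.
\item[(N2)] Nobody strictly prefers a single player to his or her current
situation.
\end{itemize}
Both can be checked in polynomial time, so the existence problem is in NP.

\section{Negative results}

We begin with the theorem of Aziz.

\begin{theorem}\label{th:main}
It is NP-complete to decide whether a marriage game has a NS matching. This holds
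even if each player is indifferent among all the players on his or her list.
\end{theorem}

\begin{proof}
We reduce from the following NP-complete problem~\cite{Karp}.

\medskip\noindent
Name: \textsc{Clique}.\\
Instance: A simple graph $G=(V,E)$ and an integer $k\ge2$.\\
Question: Does $G$ have $k$ pairwise adjacent vertices?
\medskip

We may assume $k\le|V|$ and $\binom k2\le|E|$, since otherwise the answer is no.
Take a set $X$ of $k$ new players and a set $Y$ of $|E|-\binom k2$ new players.
The men are $E\cup X$ and the women are $V\cup Y$. Each list is a single tie:
\begin{align*}
v&:\ X &&\forall v\in V\\
x&:\ V &&\forall x\in X\\
e&:\ Y\cup\{u,v\} &&\forall e=\{u,v\}\in E\\
y&:\ E &&\forall y\in Y
\end{align*}
We claim that this game has a NS matching if and only if $G$ has a $k$-clique.

Let $K$ be a $k$-clique. Marry the vertices of $K$ to $X$, and marry the edges not
inside $K$ to $Y$. Every married player has a first choice. The single vertices
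list only $X$, the single edges list only members of $Y\cup K$, and all of these
players are married. So the matching is NS.

Conversely, take a NS matching and let $K$ be the set of married vertices. By
(N1), vertices marry only into $X$ and edges only into $Y$. Hence $|K|\le k$, and
at least $\binom k2$ edges are single. By (N2), both endpoints of a single edge
lie in $K$. Thus at most $k$ vertices span at least $\binom k2$ edges, and $K$ is
a $k$-clique. \qed
\end{proof}

The consequences drawn in~\cite{Aziz} follow by the embeddings given there, which
we include for completeness. In the \emph{representation by individually rational
lists of coalitions (RIRLC)}, each player ranks his or her acceptable coalitions
explicitly. In an \emph{additively separable} game, player $i$ values a coalition
$S$ at $\sum_{j\in S\setminus\{i\}}v_i(j)$. In \emph{B-hedonic} and
\emph{W-hedonic} games, players rank individuals. A coalition containing an
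unacceptable individual is unacceptable, and any other coalition with at least two
members is judged by its best, respectively worst, other member.

\begin{corollary}\label{cor}
Deciding whether a NS partition exists is NP-complete for i)~roommate games,
ii)~games in RIRLC, iii)~additively separable games, iv)~B-hedonic games, and
v)~W-hedonic games.
\end{corollary}

\begin{proof}
In each class the possible moves can be checked in polynomial time, so the problem
is in NP. For hardness, take the game of Theorem~\ref{th:main}. It is already a
roommate game. For ii), replace each entry $j$ on the list of $i$ by $\{i,j\}$,
and put $\{i\}$ last. For iii), let $v_i(j)=1$ if $i$ lists $j$, and
$v_i(j)=-|N|$ otherwise. For iv) and v), keep the rankings of individuals.

In every case, player $i$ finds a coalition unacceptable if it contains another
player whom $i$ does not list. The pairs of $i$ with listed players are tied and
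better than being alone. Any three players include two of the same sex, so the IR
partitions are the matchings satisfying (N1). In such a matching, whoever joins a
pair meets a player of the same sex and is worse off. So the NS partitions are
again those satisfying (N1) and (N2). \qed
\end{proof}

We now remove the ties and shorten the lists.

\begin{theorem}\label{th:strict}
It is NP-complete to decide whether a marriage game has a NS matching, even if all
lists are strict and have at most two entries.
\end{theorem}

\begin{proof}
We reduce from \textsc{Sat}, the NP-complete problem of deciding whether a
conjunction of non-empty clauses is satisfiable~\cite{Karp}.

A \emph{selector with $r$ ports} is a path of players $0,1,\dots,4(r-1)$ of
alternating sex. Its \emph{ports} are the multiples of $4$. Each player lists his
or her neighbours on the path. A player with two neighbours prefers the lower one,
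except that players of the form $4j+1$ prefer the higher one. For example, when
$r=2$ the lists are
\[
0:\ 1,\qquad 1:\ 2\succ0,\qquad 2:\ 1\succ3,\qquad 3:\ 2\succ4,\qquad 4:\ 3.
\]
For each clause, take a selector whose ports are women, one for each occurrence of
a literal in the clause. We identify these ports with the occurrences. For each
pair $\{o,o'\}$ of occurrences of opposite literals, take a selector whose two
ports are men, called \emph{guards}. One guard appends $o$ to his list as a second
choice, and the other appends $o'$. All lists are strict and have at most two
entries. We claim that the game has a NS matching if and only if the formula is
satisfiable.

Take a NS matching. No occurrence lists a guard, so by (N1) all marriages are
within selectors. Each selector has odd size and therefore contains a single
player. The non-ports $4j+1$, $4j+2$, $4j+3$ are the first choices of $4j+2$,
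$4j+1$, $4j+4$ respectively, so they are married by (N2). Hence each selector has
a single port. In particular, each clause has a single occurrence. Two opposite
occurrences cannot both be single, because one of their guards is single and would
violate (N2). So the single occurrences can all be made true, and this satisfies
the formula.

Conversely, take a satisfying assignment. In each clause, choose one true
occurrence. Of two opposite occurrences $o,o'$, at least one is not chosen; in the
selector for $\{o,o'\}$, choose a guard who lists an unchosen occurrence. In every
selector, leave the chosen port $p$ single. The segments on either side of $p$
have even size, so we can marry consecutive players along them. Then (N1) holds.
To check (N2), let $i$ list a single player $p$. If $i$ is the neighbour $p-1$ or
$p+1$ of $p$, then $i$ is married to $p-2$ or $p+2$ respectively, which is $i$'s
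first choice. Otherwise $i$ is a guard and $p$ is a chosen occurrence. Then $i$
was not chosen, so he is married to his only neighbour, who is his first choice.
Hence the matching is NS. \qed
\end{proof}

\section{Positive results}

The bound in Theorem~\ref{th:strict} cannot be lowered unless
$\mathrm{P}=\mathrm{NP}$.

\begin{proposition}\label{prop}
If every list in a marriage game has at most one entry, then one can find a NS
matching, or determine that there is none, in polynomial time.
\end{proposition}

\begin{proof}
The pairs of players who list each other are disjoint. Let $\pi^*$ be the matching
that marries all of them. By (N1), every pair of a NS matching $\pi$ is a pair of
$\pi^*$. Passing from $\pi$ to $\pi^*$ makes nobody worse off and makes nobody
newly single, so it preserves (N2). It therefore suffices to test $\pi^*$. \qed
\end{proof}

\section{Conclusions}

We derived the NP-completeness of Nash stability in marriage games directly from
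\textsc{Clique}, together with its consequences for five classes of hedonic games.
For strict lists, we located the boundary of tractability between one entry and
two.

Both reductions rely on players who list someone by whom they are not listed. This
is unavoidable, since Aziz~\cite{Aziz} shows that a marriage game with mutual
acceptability always has a NS matching. For the same reason, our reductions say
nothing about individual stability, where a player may refuse to be joined. It
would be interesting to have an equally short proof of Aziz's hardness result for
individual stability in roommate games.

\end{document}
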